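# The complexity of going beyond M-stationarity in linear-quadratic bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which optimality conditions can be reached in bilevel programming when strict complementarity fails in the lower level. The problems have rational data, a linear upper level objective, a box for the upper level variables, and a strongly convex quadratic lower level problem with nonnegativity constraints. We consider the necessary conditions, at least as strong as C-stationarity, that confine each degenerate pair of multipliers to a fixed finite union of rational polyhedral cones. If M-stationarity implies the condition, computing a point that satisfies it exactly is a local search problem, in the class PLS. In every other case it is complete for $\mathrm{PLS}^{\mathrm{PPAD}}$, that is, for local search with an equilibrium computation in each iteration. This holds even if the lower level Hessian has condition number at most 2. Hence no descent method with polynomial-time iterations can guarantee such a condition unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. We also prove that, in the black-box model, this class requires exponential effort even from methods that may call both a local search solver and an equilibrium solver.

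**Keywords** Bilevel programming · Strict complementarity · Optimality conditions · Total search problems

## 1 Introduction

We consider bilevel problems of the form

$$
\begin{aligned}
&\underset{x,y}{\text{Minimize}}\quad F(x,y)=c^Tx+d^Ty\\
&\text{s.t.}\quad x\in X,\qquad y=\arg\min_{y\ge0}\ \tfrac12y^TQy+(Ax+b)^Ty .
\end{aligned}\tag{1}
$$

Here $X\subset\mathbb R^n$ is a bounded box with nonempty interior, $Q\in\mathbb R^{m\times m}$ is symmetric positive definite, and all data are rational. The lower level problem is equivalent to

$$
\gamma=Qy+Ax+b,\qquad y\ge0,\quad\gamma\ge0,\quad y^T\gamma=0.\tag{2}
$$

Andreani, Castro, Chela, Friedlander and Santos [1] proposed an inexact-restoration method for bilevel programming. They obtained convergence to points that satisfy an approximate gradient projection (AGP) condition under three hypotheses on the lower level: linear independence, a second-order sufficient condition, and strict complementarity. They asked whether the third could be removed by changing the feasibility measure, the merit function or the optimality condition. Problem (1) isolates this question, because the first two hypotheses hold everywhere and only the third can fail.

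Without strict complementarity there are many inequivalent optimality conditions. The usual ones, weak, C-, M- and strong stationarity, restrict the two multipliers of each index with $y_i=\gamma_i=0$ to a cone in the plane [14, 22]. Strong stationarity may fail at a minimizer, and M-stationarity is the customary substitute. Harder [14] showed that smaller cones still give necessary conditions. His cones are in fact the minimal ones with this property (Proposition 2.1). They are therefore the natural target for an improved method.

Our main result gives the cost of that target. Consider a necessary condition of this type that implies C-stationarity and whose cone is a finite union of rational polyhedral cones. Theorem 4.7 states that there are two cases for the exact solution of (1).

- If M-stationarity implies the condition, it can be reached by a descent method with polynomial-time iterations.
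- Otherwise, reaching it is complete for $\mathrm{PLS}^{\mathrm{PPAD}}$. This is the class of problems solvable by descent when each iteration may compute a Nash equilibrium.

In the second case no choice of merit function or feasibility measure yields a descent method with polynomial-time iterations, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. This remains true if exponentially many iterations are allowed.

Completeness says more than hardness for PLS and for PPAD separately. Theorem 5.1 shows that, in the black-box model, polynomially many adaptive calls of polynomial size to solvers for both classes do not suffice for $\mathrm{PLS}^{\mathrm{PPAD}}$.

Earlier complexity results concern other solution concepts. For linear bilevel problems it is NP-hard to recognize a local minimizer [24] and to find one [20]. Methods that guarantee B-stationarity accordingly solve combinatorial subproblems [17]. Computing a KKT point of a quadratic program is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [11], and computing approximate second-order stationary points is PLS-complete [16]. Classes of total search problems with search oracles were defined by Ghentiyala and Li [13]. A related class that combines induction with a parity argument appears in [6]. We know of no earlier complete problem for $\mathrm{PLS}^{\mathrm{PPAD}}$ whose input contains no circuit.

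Several tools are borrowed. The fixed-point argument of Sect. 3 is an algorithmic counterpart of Harder's use of the Poincaré–Miranda theorem. Reaching M-stationarity by perturbing away degeneracy follows an idea of Gfrerer [12]. Two alternating copies of a circuit are standard in PLS reductions [21], and piecewise linear bit extraction is standard in PPAD reductions [7]. The weighted quadratic in Lemma 4.5 adapts a gate construction of [11].

Section 2 defines the optimality conditions and the complexity classes. Section 3 presents an algorithm, which gives the upper bounds. Section 4 proves completeness, and Sect. 5 proves the black-box lower bound. Section 6 discusses limitations and open questions.

## 2 Optimality conditions and descent methods

Let $(x,y)$ be feasible for (1). The indices in $D=\{i: y_i=\gamma_i=0\}$ are called *degenerate*. A *multiplier* is a pair $(\xi,\eta)\in\mathbb R^m\times\mathbb R^m$ such that, with $\nu=c-A^T\eta$,

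$$
\xi=d-Q^T\eta,\qquad \xi_iy_i=\eta_i\gamma_i=0\ \ \forall i,\qquad \nu^T(x'-x)\ge0\ \ \forall x'\in X.\tag{3}
$$

For an arbitrary direction $(\dot x,\dot y)$, put $\dot\gamma=Q\dot y+A\dot x$. Then

$$
F(\dot x,\dot y)=\nu^T\dot x+\xi^T\dot y+\eta^T\dot\gamma.\tag{4}
$$

The existence of a multiplier is weak stationarity. It already implies the weak AGP condition of [1], with the constraints $y,\gamma\ge0$ kept in the tangent set (compare [2]). To see this, add $\tau>0$ to $y_i$ and $\gamma_i$ for $i\in D$. At the new point, a displacement in the tangent set has $|\dot y_i|=|\dot\gamma_i|\le\tau$ on $D$, and the other indices contribute nothing to (4). It therefore decreases $F$ by at most $O(\tau)$, so the projected gradient has norm $O(\sqrt\tau)$. A more selective condition must restrict the multipliers on $D$.

A *rule* is a cone $K\subset\mathbb R^2$, not necessarily convex. A feasible point is *$K$-stationary* if it has a multiplier with $(\xi_i,\eta_i)\in K$ for all $i\in D$. The same definition applies to any linear program with complementarity constraints. A rule is *valid* if every local minimizer of every such program is $K$-stationary. For $\Theta\subset[0,1]$ define

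$$
K_\Theta=\mathbb R^2_+\cup\{-t(1-\theta,\theta): t\ge0,\ \theta\in\Theta\},
$$

and write $K_\theta$ for $K_{\{\theta\}}$. The sets $\Theta=[0,1]$, $\{0,1\}$ and $\emptyset$ give C-, M- and strong stationarity.

**Proposition 2.1** *A rule is valid if and only if it contains $K_\theta$ for some $\theta\in[0,1]$.*

*Proof* The validity of $K_\theta$ is due to Harder [14]. It also follows from the proof of Lemma 3.2, which applies unchanged to arbitrary linear constraints.

Conversely, let $K$ be valid and consider one pair $y,\gamma\ge0$, $y\gamma=0$. For $a_1,a_2\ge0$, the origin minimizes $a_1y+a_2\gamma$ and its only multiplier is $(a_1,a_2)$. Thus $K\supset\mathbb R^2_+$. The origin also minimizes $t-y-\gamma$ under the additional constraints $t\ge y$, $t\ge\gamma$. Its multiplier pairs are exactly $-(1-\theta,\theta)$ with $\theta\in[0,1]$, so $K$ contains one of them. □

Hence the valid rules contained in the cone of C-stationarity are the $K_\Theta$ with $\Theta\neq\emptyset$. From now on, $\Theta$ is a fixed nonempty finite union of closed intervals with rational endpoints. Single points are allowed.

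> **Stat($\Theta$).** Given the data of (1) in binary, find a rational $K_\Theta$-stationary point and a corresponding multiplier.

A *descent scheme* for a search problem consists of a set of states of polynomial length, an initial state, a rational merit value for each state, and an iteration. The iteration maps each state to a solution or to a state of smaller merit. States must be recognizable, and the other objects computable, in polynomial time. The number of iterations is not restricted. After scaling, rounding and shifting, merits may be assumed to be nonnegative integers.

Among search problems with polynomially checkable solutions, those that have a descent scheme form the class PLS [15]. The class PPAD [18] consists of the problems reducible to finding another end of a path in a succinctly given directed graph with a known source. We use two facts about it.

- **F1** [10, 18]. Consider a family of maps of a cube into itself that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point moved by at most $\tau$, with $\tau$ given in binary, is in PPAD.
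- **F2** [7, 19]. Given a square matrix $M$ of positive integers, it is PPAD-hard to find $y$ with

$$
y\ge0,\qquad My\ge\mathbf 1,\qquad y^T(My-\mathbf 1)=0.\tag{5}
$$

The normalized solutions of (5) are the symmetric Nash equilibria of the symmetric game with cost matrix $M$.

The class $\mathrm{PLS}^{\mathrm{PPAD}}$ is obtained by allowing the iteration one call to a PPAD problem. The iteration must work with any correct answer. Polynomially many calls give the same class, since a state can store the answers received so far and use their number to break ties in the merit.

This agrees with the definition in [13]. There one is given circuits $S,V$ with PPAD gates, where $S(0)\ne0$. One seeks $v$ such that $S(v)\ne v$ and either $S(S(v))=S(v)$ or $V(S(v))\le V(v)$. The oracle answers used must be supplied, with equal answers to equal questions.

That problem has a scheme of the above kind. Apart from a dummy initial state, a state is a vertex $v$ with $S(v)\neq v$, together with the answers used at $v$. Its merit is $-V(v)$. The iteration evaluates both circuits at $S(v)$, reusing stored answers, and either stops or keeps only the answers used there. Conversely, a scheme defines such circuits: $S$ performs the iteration, sends a state that yields a solution to a special sink, and fixes the sink and all other strings, while $V$ reverses the merit.

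We call a positive number *tiny* if it equals $2^{-\pi(L)}$, where $L$ is the size of the relevant input and $\pi$ is a sufficiently large polynomial. The following standard fact is used repeatedly.

**Lemma 2.2** *If a real point violates a rational system of linear equations and weak inequalities by at most a tiny amount, then the system is feasible.*

*Proof* The least possible maximum violation is the optimal value of a linear program. It is a rational number of polynomial size [23], so it is zero or exceeds a tiny number. □

## 3 Description of the algorithm

For $I\subset\{1,\dots,m\}$, let $\Pi_I$ be the set of feasible points with $\gamma_i=0$ for $i\in I$ and $y_i=0$ for $i\notin I$. This is a polytope, because the lower level solution depends continuously on $x$. Fix a rational $\theta\in\Theta$.

**Algorithm 3.1**

**Step 1. Restoration phase.** Solve the lower level problem at a vertex of $X$. Set $I=\{i:y_i>0\}$.

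**Step 2. Minimization phase.** Compute a vertex $(x,y)$ of $\Pi_I$ that minimizes $F$.

**Step 3. Equilibrium step.** Using Lemma 3.2, find either a multiplier that proves $K_\theta$-stationarity or a feasible direction $(\dot x,\dot y)$ with $F(\dot x,\dot y)<0$. In the first case, stop.

**Step 4. Change of polytope.** Set $I=\{i:y_i>0\text{ or }\dot y_i>0\}$ and go to Step 2.

### 3.1 Well-definiteness of the algorithm

**Lemma 3.2** *At any rational feasible point, Step 3 can be performed in polynomial time with one PPAD call.*

*Proof* Let $\mathcal T$ be the cone of directions such that $\dot x$ is tangent to $X$, $\dot\gamma_i=0$ if $y_i>0$, and $\dot y_i=0$ if $\gamma_i>0$. By Farkas' lemma, for each $J\subset D$ exactly one of the following holds.

1. There is a multiplier with $(\xi_i,\eta_i)\in-\mathbb R_+(1-\theta,\theta)$ on $J$ and $(\xi_i,\eta_i)\ge0$ on $D\setminus J$.
2. There is $\Delta^J=(\dot x,\dot y)\in\mathcal T$ with $F(\Delta^J)=-1$, with $(1-\theta)\dot y_i+\theta\dot\gamma_i\le0$ on $J$, and with $\dot y_i,\dot\gamma_i\ge0$ on $D\setminus J$.

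A fixed linear programming algorithm decides which case holds and computes the corresponding vector. In case 1 put $\Delta^J=0$.

Identify $J$ with its indicator vector in $[0,1]^D$. Extend $J\mapsto\Delta^J$ to a map $\Delta(\alpha)$ on the cube by linear interpolation on the simplices given by the orderings of the coordinates. One evaluation involves only $|D|+1$ sets $J$. Define

$$
G_i(\alpha)=\min\{\dot y_i(\alpha),\dot\gamma_i(\alpha)\},\qquad i\in D.
$$

Then $G_i\ge0$ on the face $\alpha_i=0$ and $G_i\le0$ on the face $\alpha_i=1$. Moreover, $G$ has a Lipschitz constant $C\ge1$ in the supremum norm, of polynomial bit length.

Apply F1 to the projection of $\alpha+G(\alpha)$ on the cube, and let $\alpha$ be moved by at most $\tau$. If coordinate $i$ is not truncated, then $|G_i(\alpha)|\le\tau$. If it is truncated at $0$, then $G_i(\alpha)<0$ and $\alpha_i\le\tau$, whence $G_i(\alpha)\ge-C\tau$. Truncation at $1$ is symmetric. Thus $\|G(\alpha)\|_\infty\le C\tau$.

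Take a simplex that contains $\alpha$. If case 1 holds at one of its vertices, return that multiplier. Otherwise, seek a convex combination of its vectors $\Delta^J$ in which, for each $i\in D$, a component attaining the minimum in $G_i(\alpha)$ is zero and the other is nonnegative. For tiny $\tau$, this linear system is feasible by Lemma 2.2. Any solution gives a feasible direction with $F=-1$. □

**Theorem 3.3** *Stat($\Theta$) belongs to $\mathrm{PLS}^{\mathrm{PPAD}}$. If $\{0,1\}\subset\Theta$, it belongs to PLS.*

*Proof* The states are the sets $I$ with $\Pi_I\neq\emptyset$, and the merit is $\min_{\Pi_I}F$. Step 1 is a convex quadratic program and takes polynomial time. A short step along the direction of Step 3 lies in the polytope chosen in Step 4, so the merit decreases. This proves the first assertion.

For the second, replace $b$ by $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ with $\varepsilon$ tiny. We claim that at every feasible point the active constraints (bounds on $x$, $y_i=0$ and $\gamma_i=0$) now have linearly independent gradients. A dependence could be chosen with coefficients of polynomial size, and it would involve some $\gamma_i$. Evaluating it at the point would make $\varepsilon$ a root of a nonzero polynomial whose coefficients have polynomial size in the original data. This is impossible for tiny $\varepsilon$.

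Run the algorithm on the perturbed problem. After Step 2 a multiplier exists, by linear programming duality, and it is unique. If $\xi_i<0$ for some $i\in D$, find a direction with $\dot y_i=1$ that keeps all other active constraints active. By (4), it is a feasible descent direction. The case $\eta_i<0$ is analogous. So no PPAD call is needed, and the final multiplier is nonnegative on $D$.

By Lemma 2.2, the constraints active at the final point are also active at some feasible point of the original problem. Such a point is found by linear programming. The multiplier still satisfies (3) there. Each pair $(\xi_i,\eta_i)$ is nonnegative or has a zero component, so it lies in $K_{\{0,1\}}$. □

## 4 Complexity results

We first encode an arbitrary scheme with PPAD calls in a piecewise linear function. We then turn this function into a problem of the form (1).

### 4.1 Circuits

Write $s_+=\max\{s,0\}$. A *circuit* on a box $X$ has gates $y_j=(u_j)_+$, where $u_j$ is affine in $x,y_1,\dots,y_{j-1}$. Its output is $\varphi=c^Tx+d^Ty$ plus a constant. An absolute value $|s|=2s_+-s$ uses one gate.

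With $\gamma=y-u$, the gate equations have the form (2), where $Q=I-L$ and $L$ is strictly lower triangular. So (3) and (4) apply. We call $x$ *stationary* for the circuit if it is $K_0$-stationary in this sense. Put

$$
g_j=\xi_j+\eta_j=d_j+\sum_{k>j}L_{kj}\eta_k.
$$

Stationarity consists of the condition on $\nu$ in (3) together with

$$
\eta_j=g_j\ \text{ if }u_j>0,\qquad \eta_j=0\ \text{ if }u_j<0,\qquad 0\le\eta_j\le(g_j)_+\ \text{ if }u_j=0.\tag{6}
$$

**Lemma 4.1** *Let $x$ be stationary for a circuit $\varphi$.*

*(a) Suppose that short steps along $\dot x$ remain in $X$ and keep every degenerate gate degenerate. Then $\varphi'(x;\dot x)\ge0$.*

*(b) Suppose that $\varphi=\psi-(\psi-\psi')_+$, where the circuits $\psi,\psi'$ have no gate in common. Then $x$ is stationary for one of $\psi,\psi'$ whose value at $x$ is $\varphi(x)$.*

*Proof* (a) Insert the directional derivatives of the gates in (4). All products $\xi_j\dot y_j$ and $\eta_j\dot\gamma_j$ vanish, and $\nu^T\dot x\ge0$.

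(b) The last gate has $g=-1$. By (6), it has $\eta=0$ if $\psi\le\psi'$ and $\eta=-1$ otherwise. Substitute this value in the formulas for $\nu$ and the other $g_j$. The result is the system for the output $\psi$ in the first case and for $\psi'$ in the second. In the unused circuit, backward induction with (6) gives $g_j=\eta_j=0$. □

### 4.2 Encoding a descent scheme

Call $S\subset\{1,\dots,p\}$ a *support* of a $p\times p$ matrix $M$ if the following linear system is feasible:

$$
y\ge0,\quad My\ge\mathbf1,\quad y_i=0\ (i\notin S),\quad (My)_i=1\ (i\in S).\tag{7}
$$

> **Equilibrium Descent.** Boolean circuits are given that assign to each $v\in\{0,\dots,2^k-1\}$ a merit $h(v)\in\{0,\dots,H-1\}$, a $p\times p$ matrix $M(v)$ with entries in $\{1,\dots,2^\ell\}$, and a successor $\sigma(v,S)\in\{0,\dots,2^k-1\}$ for each $S$. Find $v$ and a support $S$ of $M(v)$ with $h(\sigma(v,S))\ge h(v)$.

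**Lemma 4.2** *Equilibrium Descent is $\mathrm{PLS}^{\mathrm{PPAD}}$-hard.*

*Proof* Take a scheme with integer merits. By F2, the call made at a state $v$ reduces to (5) for a matrix $M(v)$. Duplicating a strategy makes the dimension independent of $v$. A support gives a solution of (5) by linear programming, and hence a correct answer to the call.

Let $\sigma(v,S)$ be the state produced with this answer, or $v$ if the iteration produces a solution. Give each string that is not a state an all-ones matrix, a merit larger than those of all states, and the initial state as successor. At any solution $(v,S)$, the iteration then solves the original problem. □

Fix an instance and put $R=2^{\ell+2}$. The inputs of our circuit are

$$
x_1,x_2\in[0,2^k-1],\qquad w=(t,z)\in[0,1]\times[-R,R]^p.
$$

The variables $x_1,x_2$ hold two consecutive states, and $w$ holds an equilibrium.

*Reading states.* Define

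$$
\operatorname{bit}(s)=(4s+\tfrac12)_+-(4s-\tfrac12)_+,\qquad \operatorname{pen}(s)=(2-8|s|)_+.
$$

We always have $\operatorname{bit}(s)\in[0,1]$. If $\operatorname{pen}(s)<1$, then $\operatorname{bit}(s)$ is the indicator of $s>0$. For $a\in\{1,2\}$ and $i=k-1,\dots,0$, put

$$
s_i=x_a-\sum_{l>i}2^l\beta_l-2^i+\tfrac12,\qquad \beta_i=\operatorname{bit}(s_i).
$$

Let $v_a=\sum_i2^i\beta_i$ and $P(x_a)=\sum_i\operatorname{pen}(s_i)$. If $P(x_a)<1$, all the $\beta_i$ are Boolean. If $x_a$ is an integer, then $P(x_a)=0$ and $v_a=x_a$.

*Reading supports.* Let $\delta$ be tiny. For $j=1,\dots,p+1$, put

$$
P_j(z)=\sum_i\operatorname{pen}(z_i/\delta-j).
$$

If $P_j(z)<1$, the numbers $\operatorname{bit}(z_i/\delta-j)$ encode the set $S_j=\{i:z_i>j\delta\}$. Each $z_i$ contributes to at most one $P_j$. Hence for every $z$ some $P_j(z)$ is zero.

*Boolean computations.* We simulate negation by $1-\beta$ and conjunction by $(\beta+\beta'-1)_+$. These operations preserve $[0,1]$ and are exact on Boolean inputs. In this way we compute the bits of $h$, $M_{il}-1$ and $\sigma$. We also compute a bit $\chi(v,S)$ that is zero exactly when $S$ is a support of $M(v)$. Its circuit has polynomial size, since (7) is a linear system. On non-Boolean inputs these symbols denote the outputs of the simulation. In particular, $h$ and $\chi$ are always nonnegative.

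*The equilibrium term.* Let $z_-=z_+-z$, so that each $z_i$ enters through a single gate $(z_i)_+$. Define

$$
r=M(v)z_+-t\mathbf1-z_-,\qquad \Phi_v(w)=-t+\rho\|r\|_1,
$$

where $1/\rho$ is tiny. To form $M(v)z_+$, the product of a bit $\beta$ and a number $y\in[0,R]$ is computed as

$$
(y+2R(2\beta-1))_+-2R\beta.\tag{8}
$$

For Boolean $\beta$ this is exact, and the gate is not degenerate.

*The output.* Let $\Lambda=H+1$. For $a\in\{1,2\}$ and $1\le j\le p+1$, define

$$
\begin{aligned}
\psi_0&=H+\kappa x_1,\\
\psi_{a,0}&=h(v_a)+\tfrac34+\Lambda P(x_a)+\kappa\,\Phi_{v_a}(w),\\
\psi_{a,j}&=h(v_a)+\tfrac14+\Lambda\big[P(x_a)+P_j(z)+\chi(v_a,S_j)\big]+\kappa\,|x_{3-a}-\sigma(v_a,S_j)|.
\end{aligned}
$$

We choose $\kappa>0$ so that every term containing it has absolute value below $1/8$ on the whole box. A value of polynomial size suffices. Each of these functions is computed with its own gates. Let $\varphi$ be their minimum, formed by repeated use of the formula in Lemma 4.1(b). The construction takes polynomial time.

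**Lemma 4.3** *If a point is stationary for $\psi_{a,0}$ and $P(x_a)<1$, then $z_+$ solves (5) for $M=M(v_a)$, with $Mz_+-\mathbf 1=z_-$.*

*Proof* All directions below keep $x_1,x_2$ fixed. The gates that compute $v_a$, $P$, $h$ and $M$ are then constant, and $\Phi=\Phi_{v_a}$ is positively homogeneous in $w$.

*The point $w=0$ is not stationary.* Suppose that it is. Let $(\xi_i,\eta_i)\in K_0$ be the multiplier pair of the gate $y_i=(z_i)_+$, for which $\gamma_i=(z_-)_i$. Put $\dot y_i=1$ if $\eta_i>0$, and $\dot y_i=0$ otherwise. Set

$$
\dot t=1,\qquad \dot\gamma=M\dot y-\mathbf1,\qquad \dot z=\dot y-\dot\gamma.
$$

Let the gates (8) follow their current linear branches. Then $\dot r=0$, and we keep the gates $(r_i)_+$ fixed. This direction need not respect complementarity, but (4) holds for all directions.

The left side of (4) is $-\kappa$. On the right, the term with $\nu$ is nonnegative, since $t=0$ increases and $z=0$ is interior. The only gates that can contribute are the $(z_i)_+$. If $\eta_i>0$, then $\xi_i\ge0$ by the definition of $K_0$, and $\dot\gamma_i\ge M_{ii}-1\ge0$. Otherwise $\eta_i=0$ and $\dot y_i=0$. So the right side is nonnegative, a contradiction.

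*We have $t>0$, and $z$ is interior.* Lemma 4.1(a), in the direction $-w$, gives $\Phi(w)\le0$. That is,

$$
\|r\|_1\le t/\rho.\tag{9}
$$

If $t=0$, then $r=0$ and $z_+^TMz_+=z_+^Tz_-=0$. This forces $z_+=0$ and then $z_-=0$, which was excluded. Hence $t>0$.

If some $z_i$ is positive, then $\mathbf1^Tz_+\le(Mz_+)_i=t+r_i\le2$. Thus $\mathbf1^Tz_+\le2$ in all cases, and $z_-\le Mz_+\le2^{\ell+1}\mathbf1$. Therefore $\|z\|_\infty<R$.

*The residual vanishes.* Fix $t$. Consider the polyhedron of vectors $z'$ for which each component of $z'$ and of its residual keeps, weakly, the sign it has at $z$, with zero components remaining zero. On this polyhedron $\|r\|_1$ is affine. Lemma 4.1(a) applies to every direction $z'-z$, so $z$ minimizes $\|r\|_1$ there.

Dividing by $t$ shows that $\|r\|_1/t$ is the optimal value of a linear program determined by $M$ and a sign pattern. This value has polynomial size. Since $1/\rho$ is tiny, (9) gives $r=0$.

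Now $\Phi(w)=-t<0$. If $t<1$, the direction $w$ contradicts Lemma 4.1(a). So $t=1$ and $Mz_+-\mathbf1=z_-$. □

**Lemma 4.4** *At every stationary point of $\varphi$, one of the pairs $(v_a,S_j)$ solves Equilibrium Descent.*

*Proof* By Lemma 4.1(b), the point is stationary for one of the functions that attain the minimum. Its value is at most $\psi_0<H+1/8$. Hence the factor multiplying $\Lambda$ in it, if present, is less than $1$, and the bits that it reads are Boolean.

Suppose that this function is $\psi_0$. Then $x_1=0$, and $\psi_{1,0}<H-1+7/8<\psi_0$. This is a contradiction.

Suppose that it is $\psi_{a,0}$. Choose $j$ with $P_j(z)=0$. By Lemma 4.3, the vector $z_+$ violates (7) for $S_j$ by at most $(p+1)\delta$. By Lemma 2.2, $S_j$ is a support of $M(v_a)$. Therefore

$$
\psi_{a,j}<h(v_a)+\Lambda P(x_a)+\tfrac38<\psi_{a,0},
$$

again a contradiction.

So the function is $\psi_{a,j}$ with $j\ge1$, and $\chi(v_a,S_j)=0$. Let $v'=\sigma(v_a,S_j)$. If $x_{3-a}\ne v'$, moving $x_{3-a}$ toward $v'$ contradicts Lemma 4.1(a). Hence $x_{3-a}=v'$, which gives $P(x_{3-a})=0$ and $v_{3-a}=v'$. It follows that

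$$
h(v_a)+\tfrac14\le\psi_{a,j}\le\psi_{3-a,0}<h(v')+\tfrac78.
$$

Since merits are integers, $h(v')\ge h(v_a)$. □

### 4.3 From circuits to convex lower level problems

The matrix of a circuit is not symmetric. We need a symmetric replacement that reproduces the gates exactly, since Lemma 4.3 depends on many gates being degenerate at the same point.

**Lemma 4.5** *Given a circuit on $X$, one can construct in polynomial time a problem (1) on $X$ whose Hessian has condition number at most 2, such that the $x$-component of every $K_0$-stationary point is stationary for the circuit.*

*Proof* Let $Q=I-L,A,b,c,d$ be the data of the circuit, which has $m$ gates. Let $\varepsilon$ be tiny, $\omega_j=\varepsilon^{2j}$ and $W=\operatorname{diag}(\omega)$. Keep the objective $c^Tx+d^Ty$, and let the lower level minimize

$$
f(x,y,\zeta)=\sum_{j=1}^m\omega_j\Big[\tfrac12\big((Qy+Ax+b)_j-\zeta_j\big)^2+y_j\zeta_j\Big]
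$$

over $y,\zeta\ge0$.

In the variables $\hat y_j=\varepsilon^jy_j$, $\hat\zeta_j=\varepsilon^j\zeta_j$, the quadratic form of the Hessian is

$$
\|\hat y\|_2^2+\|\hat\zeta\|_2^2-2(\hat y-\hat\zeta)^T\hat L\hat y+\|\hat L\hat y\|_2^2,\qquad \hat L_{jk}=\varepsilon^{j-k}L_{jk}.
$$

It is positive definite with condition number at most 2. We output the problem in these variables. Positive rescaling of variables does not affect $K_0$-stationarity, so we may argue with $y,\zeta$.

The function $f$ is nonnegative on the orthant. It vanishes exactly when $y$ is the vector of gate values and $\zeta=\gamma$. This is therefore the lower level solution, and at it $\nabla_yf=W\gamma$ and $\nabla_\zeta f=Wy$.

Take a $K_0$-stationary point. Let $(\xi',\eta')$ and $(\xi'',\eta'')$ be the parts of its multiplier belonging to $y$ and $\zeta$. Define

$$
\eta=W(Q\eta'-\eta''),\qquad \xi=d-Q^T\eta.
$$

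Differentiating $f$, the equations in (3) for the new problem become

$$
\xi'=\xi-W\eta'',\qquad \xi''=\eta-W\eta',\qquad \nu=c-A^T\eta.\tag{10}
$$

In particular, $\xi''+W\eta''=-WL\eta'$. Put

$$
B=1+\|d\|_\infty+\sum_{j,k}|L_{jk}|,\qquad e=\varepsilon^2B\,\|W\eta'\|_\infty.
$$

Since $L$ is strictly lower triangular, $\|WL\eta'\|_\infty\le e$. Since $\xi_j''\eta_j''\ge0$, both $|\xi_j''|$ and $|\omega_j\eta_j''|$ are at most $e$. By (10),

$$
|\xi_j-\xi_j'|\le e,\qquad |\eta_j-\omega_j\eta_j'|\le e.\tag{11}
$$

We next bound $e$. With $g_j=\xi_j+\eta_j$, equations (10) give $\xi_j'+\omega_j\eta_j'=g_j+(WL\eta')_j$. Since $\xi_j'\eta_j'\ge0$, we obtain

$$
|\omega_j\eta_j'|\le|g_j|+e,\qquad |\eta_j|\le|g_j|+2e.
$$

Also $|g_j|\le B\max\{1,\max_{k>j}|\eta_k|\}$. Backward induction gives

$$
|g_j|+2e\le(B+2)^{m-j+1}(1+e).
$$

Hence $e\le\varepsilon^2B(B+2)^m(1+e)$. For tiny $\varepsilon$ this yields $e\le2\varepsilon^2B(B+2)^m$.

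The pair $(\xi_j',\omega_j\eta_j')$ has first component zero if $y_j>0$ and second component zero if $\gamma_j>0$. If gate $j$ is degenerate, the pair lies in one of the two convex parts of $K_0$, the quadrant or the ray. Impose these same linear conditions on $(\xi_j,\eta_j)$, together with the equations and the sign conditions on $\nu$ in (3) for the circuit.

This system has polynomial size, independently of $\varepsilon$, because it depends on the point only through its active constraints. By (11), it is violated by at most $e$. Lemma 2.2 shows that it is feasible, so $x$ is stationary for the circuit. □

**Lemma 4.6** *Suppose that $\{0,1\}\not\subset\Theta$. A problem (1) with condition number at most 2 can be transformed in polynomial time into another such problem, so that the $x$-component of every $K_\Theta$-stationary point of the new problem gives a $K_0$-stationary point of the original one.*

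*Proof* Suppose first that $\bar\theta=\max\Theta<1$. Multiply the lower level objective by a tiny $\tau$. The feasible points do not change, and a multiplier $(\xi,\eta)$ becomes $(\xi,\eta/\tau)$.

At a $K_\Theta$-stationary point of the new problem, all products $\xi_i\eta_i$ are nonnegative. Hence $\eta^TQ\eta\le d^T\eta$, which gives $\|\xi\|_2\le3\|d\|_2$. For each degenerate $i$, either $(\xi_i,\eta_i)\ge0$, or

$$
\xi_i\le0,\qquad |\eta_i|\le\frac{3\tau\bar\theta\,\|d\|_2}{1-\bar\theta}.
$$

Require nonnegativity of the pairs of the first kind, and $\xi_i\le0$, $\eta_i=0$ for those of the second kind. By Lemma 2.2, these conditions are compatible with (3) for the original problem. So the point is $K_0$-stationary.

Now suppose that $0\notin\Theta$. Carry out the construction for $1-\Theta$. Then use $\gamma$ as the lower level variable, substituting $y=Q^{-1}(\gamma-Ax-b)$. This gives a problem (1) with Hessian $Q^{-1}$, which has the same condition number. By (3), the substitution exchanges $\xi$ and $\eta$. It therefore exchanges $K_{1-\Theta}$ and $K_\Theta$. □

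**Theorem 4.7** *Let $\Theta\subset[0,1]$ be a nonempty finite union of closed intervals with rational endpoints.*

1. *If $\{0,1\}\subset\Theta$, then Stat($\Theta$) belongs to PLS.*
2. *Otherwise, Stat($\Theta$) is $\mathrm{PLS}^{\mathrm{PPAD}}$-complete under polynomial-time many-one reductions. Hardness holds even if $Q$ has condition number at most 2 and only the vector $x$ is required as output.*

*Proof* Membership is Theorem 3.3. For hardness, start from Equilibrium Descent (Lemma 4.2), build $\varphi$, and apply Lemmas 4.5 and 4.6. The $x$-component of any $K_\Theta$-stationary point is stationary for $\varphi$. By Lemma 4.4, a solution is found by testing $2(p+1)$ pairs. □

**Corollary 4.8** *If $\{0,1\}\not\subset\Theta$, then Stat($\Theta$) has a descent scheme without oracle calls if and only if $\mathrm{PPAD}\subseteq\mathrm{PLS}$.*

*Proof* Such a scheme gives $\mathrm{PPAD}\subseteq\mathrm{PLS}^{\mathrm{PPAD}}\subseteq\mathrm{PLS}$ by Theorem 4.7. Conversely, if $\mathrm{PPAD}\subseteq\mathrm{PLS}$, replace the call in Step 3 by an inner descent scheme and combine the outer and inner merits lexicographically. □

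## 5 Descent and equilibrium computation cannot be decoupled in the black-box model

Algorithm 3.1 makes an equilibrium call in every iteration. One might hope to make only polynomially many, separated by complete runs of a local search solver. By Theorem 4.7, doing so for one $\Theta$ in its second case would do so for all of $\mathrm{PLS}^{\mathrm{PPAD}}$. We show that no black-box simulation achieves this.

The proof combines the methods that separate PLS and PPAD from each other [3, 5] into one adversary that survives many calls of both types. It also uses the connection between reversible pebbling and polynomial identities from [9].

For each index $v\in\{1,\dots,N\}$, take $N+1$ left vertices and $N$ right vertices. Each vertex $w$ has a hidden *cell* $(v,w)$. The cell contains a mate $\mu_v(w)$ on the opposite side and a label $\lambda_v(w)\in\{1,\dots,v\}$. It is *exposed* if $\mu_v(\mu_v(w))\ne w$.

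Every $v$ has an exposed cell, and finding one is a PPAD problem. Indeed, identify each right vertex with a different left vertex, and direct each mutual pair from left to right. Then look for an end of a path, using the extra left vertex as the source.

A *solution* is either

- an exposed cell $(N,w)$ with label $N$, or
- two exposed cells $(v,w)$ and $(v',w')$ with $\lambda_v(w)=v'<v$ and $\lambda_{v'}(w')=v'$.

Following labels downward from $N$ is a descent scheme with one PPAD call per iteration. Its states have length $O(\log N)$.

A *call of depth $q$* specifies a finite vertex set and, for each vertex, a decision tree that reads at most $q$ cells. There are two types.

- In a PLS call, the tree returns a neighbor and a merit. An answer is a vertex whose neighbor does not have smaller merit.
- In a PPAD call, the tree returns a successor and a predecessor. An arc between distinct vertices is present if both ends agree, and a distinguished vertex $0$ has no incoming arc. An answer is a vertex other than $0$ with exactly one incident arc, or $0$ if it has none.

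The caller receives an answer and the contents of the cells that certify it. Reading $q$ cells directly is a PLS call with one vertex.

**Theorem 5.1** *Let $q,T\ge1$. Suppose that a deterministic method always finds a solution with at most $T$ adaptive PLS and PPAD calls of depth $q$, whichever correct answers it receives. Then $60q^2T>N$.*

*Proof* Assume that $N\ge60q^2T$. The adversary keeps each index *open* or *closed*. Initially all are closed.

At a closed index $v$, the only fixed cells form mutually matched pairs with label $v$. At an open index all cells are fixed and exactly one is exposed. The label of that cell is denoted by $\lambda(v)$. The adversary maintains two properties.

(i) The open indices contain no solution.

(ii) For open $v$, either $\lambda(v)=v$ or $\lambda(v)$ belongs to one of the pyramids chosen below.

Each call will add at most $2q$ pairs at closed indices or open at most $3q$ indices. So any unfixed cell at a closed index can always be matched.

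*A PLS call.* Consider all choices of a vertex $s$ and at most $q$ additional pairs at closed indices that determine the run of the tree of $s$. Choose one for which the merit of $s$ is least, and fix those pairs. Run the tree of its neighbor, adding at most $q$ further pairs. This second run uses at most $q$ of the pairs added during the call, so it was among the choices considered. Its merit is therefore not smaller, and $s$ is a correct answer.

*A PPAD call.* A pyramid with $9q+1$ levels has nodes $(j,i)$, $1\le i\le j\le9q+1$. Its apex is $(1,1)$. Above the last level, $(j,i)$ has children $(j+1,i)$ and $(j+1,i+1)$. There are at most $55q^2$ nodes.

Identify these nodes with the largest closed indices that lie below $N$ and below all earlier pyramids, placing children below parents. There is room, because $55q^2T+3qT<N$. Let $U$ be the set of closed indices that equal $N$ or equal $\lambda(v)$ for an open $v$. By (ii), they lie above the new pyramid.

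Tentatively complete each closed index to a matching with one exposed cell. For any assignment of bits $\beta_v$ to the pyramid, define the exposed labels as follows.

- An index in $U$ has the apex as label.
- A pyramid node with bit $0$ that has a child with bit $0$ has the first such child as label.
- Every other closed index has itself as label.

Call a pyramid node *bad* if it has bit $0$ and no child with bit $0$, or if it is the apex and has bit $1$. Whether a vertex answers the call is determined by three trees, hence by at most $3q$ cells.

We claim that for some assignment there is an answer whose verification reads no cell of a bad node. Suppose not. Simulate each verification by a decision tree on the bits, which reads the bits of a node and its children whenever a cell of that node is read. Its depth is at most $9q$.

For every assignment the number of answers is odd. Summing the indicators of all accepting leaves therefore expresses the constant $1$, over $\mathbb F_2$, as a sum of products of at most $9q$ literals. By supposition, each product contains either $\beta_{\rm apex}$ or a factor

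$$
(1-\beta_v)\prod_{u\text{ child of }v}\beta_u.\tag{12}
$$

Call a set of nodes *reachable* if it can be obtained from the empty set, through sets of size at most $9q$, by adding or removing one node at a time while all its children are present. Pebbling the apex of a pyramid requires at least as many pebbles as there are levels [8]. So no reachable set contains the apex.

Define a linear functional $E$ on multilinear polynomials over $\mathbb F_2$. Put $E(\prod_{v\in Z}\beta_v)=1$ if $Z$ is reachable, and $0$ otherwise. Then $E$ vanishes on the products that contain $\beta_{\rm apex}$. A product that contains (12) expands into pairs of monomials indexed by $Z$ and $Z\cup\{v\}$, where $Z$ contains the children of $v$ and both sets have size at most $9q$. Either both sets are reachable or neither is. So $E$ vanishes on these products too. This contradicts $E(1)=1$ and proves the claim.

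Return the answer given by the claim. Open the indices read in its verification, with their tentative contents, and discard the other tentative choices. Property (ii) is clear.

For (i), note that a newly opened index in $U$ has a label smaller than itself. Any other newly opened index that is the label of a different open index is the apex or a pyramid node with bit $0$. It is not bad, so its label is also smaller than itself. No newly opened index points to a previously open one. Thus no solution is created.

*The output.* By (i), the proposed solution is either already wrong or uses a cell at a closed index. In the second case, match that cell if it is not yet matched. Complete the instance arbitrarily. All answers remain correct, and the output is not a solution. □

For $N=2^k$, either the depth or the number of calls must be exponential in $k$. The usual diagonalization [3] then gives an oracle relative to which some problem in $\mathrm{PLS}^{\mathrm{PPAD}}$ cannot be solved in polynomial time with adaptive access to both PLS and PPAD.

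## 6 Conclusions and future research

For problem (1), linear independence and the second-order condition hold everywhere. Among the valid rational polyhedral rules that imply C-stationarity, descent with polynomial-time iterations reaches those implied by M-stationarity. It reaches no others unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. All the others, including Harder's minimal rules with rational $\theta$, have the same complexity: they are complete for descent with an equilibrium call in each iteration. The lower bound applies to any method for a class of nonlinear bilevel problems that contains (1) and is solved exactly on those instances.

The results have limits. They are worst-case statements about exactly feasible points, and the hard instances are highly degenerate. Theorem 5.1 is unconditional only in the black-box model. Conditions that involve several multipliers, such as those of Benko and Gfrerer [4], are not rules in our sense.

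Two questions remain. Our reduction uses a growing number of upper level variables, and we do not know whether completeness persists for fixed $n$. We also leave open the classification of valid rules that do not imply C-stationarity.
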